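# Sharp Maximal Correlation Conditions for Asymptotic Normality of Deconvolution Estimators of Multivariate Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary signal is observed in i.i.d. noise of known law, and the joint density of $p$ consecutive values is estimated by kernel deconvolution with bandwidth $b_n\to0$, $nb_n^p\to\infty$. Let the noise characteristic function decay algebraically with order $\beta$. Consider the signals with bounded joint densities whose maximal correlation coefficient is at most $r\in(0,1)$ at some lag; they need not be mixing. We show that the usual central limit theorem holds for all of them if and only if $(nb_n^p)^{(2/\pi)\arcsin r}\,b_n^{2\beta p}\to0$. For bounded noise densities the same quantity enters a Berry–Esseen bound, and it is attained whenever it dominates that bound. For $\rho$-mixing signals with bounded density we give a rate condition with the best constant. Corresponding thresholds are obtained for noise with exponential decay.

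*Key words and phrases:* deconvolution, maximal correlation, asymptotic normality, Berry–Esseen bound.

## I. INTRODUCTION

Let $X=\{X_i\}$ be a strictly stationary real process, the signal, and let
$$Y_i=X_i+\varepsilon_i,$$
where the $\varepsilon_i$ are i.i.d. with known density $h$ and independent of $X$. Fix $p\ge1$ and suppose that $\mathbf X_j=(X_{j+1},\dots,X_{j+p})$ has a density $f$. Then $(Y_{j+1},\dots,Y_{j+p})$ has the density $g(\mathbf x)=E\prod_{l=1}^ph(x_l-X_l)$, and we always use this version. The problem is to estimate $f(\mathbf x)$ from $Y_1,\dots,Y_n$. Dependence is measured by the coefficient of Kolmogorov and Rozanov [11],
$$\rho(k)=\sup\{|\operatorname{corr}(U,V)|:\ U\in L_2(X_i,\,i\le0),\ V\in L_2(X_i,\,i\ge k)\}.$$

Fan [7] proved asymptotic normality of the kernel deconvolution estimator for i.i.d. data. Masry [13] extended it to all $p$ and to mixing processes. In the $\rho$-mixing case he requires $\sum\rho(k)<\infty$ and a further condition linking $\rho$ to the bandwidth. His Remark 2.3 suggests that Bradley's condition $\sum\rho(2^j)<\infty$ from [1] might suffice.

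Later work has mainly concerned other kinds of dependence. Masry [14] treats associated processes. For $p=1$, Kulik [12] treats linear processes, including long memory, while El Ghini and El Machkouri [6] and Zu [19] assume strong mixing. Van Es and Uh [17, 18] find exact variances for i.i.d. data and exponentially decaying characteristic functions.

The aim here is to find where the theorems of [13] cease to hold in terms of $\rho(k)$. Theorem 2.1 confirms Masry's suggestion and goes well beyond it: under bounded densities, $\rho(k)$ need not tend to zero at all. Theorem 2.2 shows that the new conditions are sharp, and Theorem 2.3 gives the rate of convergence. For example, for signals with bounded joint densities and a bandwidth of mean-square optimal order, it suffices that
$$\rho(k)<\sin\frac{\pi\beta p}{2\beta p+4}\quad\text{for one }k,$$
and the conclusion can fail at equality. Section II deals with algebraic decay of the noise characteristic function and Section III with exponential decay. The lemmas are proved in the Appendix.

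Several ingredients are borrowed. Conditioning on the signal is a familiar device in risk bounds (see Comte, Dedecker and Taupin [5]), and a martingale decomposition appears in [12]. Our variance bounds rest on the method of Helson and Szegő [8] and refine dyadic bounds of the kind used by Peligrad [16]. Gaussian sequences with slowly decaying $\rho(k)$ are classical [10], and Bradley [2] constructs $\rho$-mixing counterexamples to the central limit theorem. The additional difficulty in our converse is that the dependence must act on events of probability $b_n^p$, for infinitely many $n$, while all densities stay bounded and the maximal correlation does not increase.

We now fix notation. Let $K$ be real, even, continuous and integrable, with $\int K=1$. Write $\phi_K,\phi_h$ for Fourier transforms, and put $b=b_n$, $N=n-p+1$, $K_b(u)=b^{-1}K(u/b)$ and
$$w(u)=\frac1{2\pi}\int e^{-isu}\frac{\phi_K(bs)}{\phi_h(s)}\,ds .$$
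The assumptions below make the integrand integrable. The estimator is
$$\hat f_n(\mathbf x)=\frac1N\sum_{j=0}^{N-1}Z_j,\qquad Z_j=\prod_{l=1}^pw(x_l-Y_{j+l}).$$
Since $Ew(u-\varepsilon_1)=K_b(u)$, its conditional mean given $X$ is the ordinary kernel estimator
$$f_n^*(\mathbf x)=\frac1N\sum_{j=0}^{N-1}Z_j^*,\qquad Z_j^*=\prod_{l=1}^pK_b(x_l-X_{j+l}).$$
Put $s_n^2=EZ_0^2$. The statement under study is
$$T_n:=\sqrt N\,\{\hat f_n(\mathbf x)-E\hat f_n(\mathbf x)\}/s_n\xrightarrow{L}N(0,1).\tag{1.1}$$
**Throughout we assume $b_n\to0$ and $nb_n^p\to\infty$.** Positive constants $c,C$ do not depend on $n$.

## II. ASYMPTOTIC NORMALITY UNDER ALGEBRAIC DECAY OF $\phi_h$

*Assumption 2.1.* (i) $\phi_h$ has no zeros, and $t^\beta\phi_h(t)\to B\ne0$ as $t\to\infty$, for some $\beta>0$.

(ii) $(1+|t|)^\beta\phi_K(t)\in L_1\cap L_2$.

*Assumption 2.2.* $g$ is bounded, is continuous at $\mathbf x$, and $g(\mathbf x)>0$.

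We shall see that $b^{(2\beta+1)p}s_n^2\to\sigma^2(\mathbf x)$, where
$$\sigma^2(\mathbf x)=D^pg(\mathbf x),\qquad D=\frac1{2\pi|B|^2}\int|t|^{2\beta}\phi_K^2(t)\,dt .$$
Thus (1.1) is the conclusion of [13, Theorem 2.1], namely
$$(nb_n^{(2\beta+1)p})^{1/2}\{\hat f_n(\mathbf x)-E\hat f_n(\mathbf x)\}\xrightarrow{L}N(0,\sigma^2(\mathbf x)).$$

Some results use the following conditions on the signal.

**(B1)** $f$ is bounded.

**(B2)** The vectors $(\mathbf X_0,\mathbf X_j)$, $j\ge p$, have densities bounded uniformly in $j$.

Let $\mathscr C$ be the class of signals that satisfy (B2) and have $f$ equal to the standard normal density on $R^p$. They satisfy (B1) and Assumption 2.2, and they all have the same $s_n$. For a number $r\in[0,1]$ and a sequence $r(\cdot)$ put
$$\kappa(r)=\frac2\pi\arcsin r,\qquad L_n[r]=\sum_{k=1}^n\frac{\arcsin r(k)}k .$$

The proofs use three lemmas, none of which depends on the type of decay of $\phi_h$. Let $Z_j'$ be $Z_j$ with its last factor replaced by $K_b(x_p-X_{j+p})$, and put
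$$R_n=\sqrt N\,\{f_n^*(\mathbf x)-Ef_n^*(\mathbf x)\}/s_n .$$

**LEMMA 2.1.** *Suppose that*
$$\|w\|_\infty^{2p}=o(ns_n^2),\qquad EZ_0'^2=o(s_n^2),\qquad \frac1{Ns_n^2}\sum_{j=0}^{N-1}E[Z_j^2\mid X]\xrightarrow{P}1.\tag{2.1}$$
*Then (1.1) holds if and only if $R_n\to0$ in probability. If $ER_n^2\to0$, then also $\operatorname{var}T_n\to1$.*

**LEMMA 2.2.** *Let $\{\xi_j\}$ be stationary with unit variance, with maximal correlation coefficients bounded by a nonincreasing sequence $r(k)\le1$.*

(a) *If $r(k)\le r<1$ for some $k$, then $\operatorname{var}(\xi_1+\dots+\xi_n)\le Cn^{1+\kappa(r)}$, with $C$ depending only on $k$ and $r$.*

(b) *For every $\eta>0$ we have $\operatorname{var}(\xi_1+\dots+\xi_n)\le Cn\exp\{(2/\pi+\eta)L_n[r]\}$, with $C$ depending only on $\eta$ and $r(\cdot)$.*

**LEMMA 2.3.** *Let $\mathscr N$ be an infinite set of positive integers. Suppose that one of the following holds for $n\in\mathscr N$.*

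(I) *$r(k)\equiv r\in(0,1)$ and $H_n=(nb_n^p)^{\kappa(r)}$.*

(II) *$1>r(k)\downarrow0$, and the numbers $H_n\to\infty$ satisfy $\log(1/b_n)=O(\log H_n)$ and $\log H_n\le(2/\pi-\eta)L_n[r]$ for some $\eta>0$.*

*Then there is a signal in $\mathscr C$, with $\rho(k)\le r(k)$ for all $k>2p$, such that for infinitely many $n\in\mathscr N$*
$$P\big[\,|f_n^*(\mathbf x)-Ef_n^*(\mathbf x)|\ge c\,(H_n/(nb_n^p))^{1/2}\,\big]\ge c .$$

Our main results are as follows.

**THEOREM 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\rho(k)<1$ for some $k$. Each of the following implies (1.1) and $nb_n^{(2\beta+1)p}\operatorname{var}\hat f_n(\mathbf x)\to\sigma^2(\mathbf x)$.*

(a) $\sum_k\rho(k)/k<\infty$.

(b) *(B1) holds and*
$$\limsup_{n\to\infty}\frac{L_n[\rho]}{\log(1/b_n)}<\pi\beta p .$$

(c) *(B1) and (B2) hold, $\rho(k)\le r<1$ for some $k$, and*
$$\delta_n:=(nb_n^p)^{\kappa(r)}\,b_n^{2\beta p}\to0.\tag{2.2}$$

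**THEOREM 2.2.** *Let Assumption 2.1 hold.*

(a) *If $0<r<1$ and (2.2) fails, then (1.1) fails for some signal in $\mathscr C$ with $\rho(k)\le r$ for all $k>2p$.*

(b) *If $1>r(k)\downarrow0$ and $\limsup L_n[r]/\log(1/b_n)>\pi\beta p$, then (1.1) fails for some signal in $\mathscr C$ with $\rho(k)\le r(k)$ for all $k>2p$.*

**THEOREM 2.3.** *Let Assumptions 2.1 and 2.2 hold, let $h$ be bounded, let $0<r<1$, and suppose $nb_n^{(2\beta+1)p}\to\infty$. With $\Phi$ the standard normal distribution function, put*
$$\Delta_n=\sup_t|P[T_n\le t]-\Phi(t)|,\qquad e_n=(nb_n^p)^{-1/2}+b_n^{2\beta}.$$

(a) *If (B1) and (B2) hold and $\rho(k)\le r$ for some $k$, then $\Delta_n\le C(\delta_n+e_n)$.*

(b) *If $e_n=o(\delta_n)$, then some signal in $\mathscr C$ with $\rho(k)\le r$ for $k>2p$ has $\Delta_n\ge c\min(1,\delta_n)$ for infinitely many $n$.*

**COROLLARY 2.1.** *Let Assumptions 2.1, 2.2, (B1) and (B2) hold. Let $f$ have bounded continuous second derivatives, and let $\int u^2|K(u)|\,du<\infty$. If*
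$$\rho(k)\le r_*:=\sin\frac{\pi\beta p}{2\beta p+4}\quad\text{for some }k,$$
*then for every bandwidth with $nb_n^{(2\beta+1)p+4}\to0$,*
$$(nb_n^{(2\beta+1)p})^{1/2}\{\hat f_n(\mathbf x)-f(\mathbf x)\}\xrightarrow{L}N(0,\sigma^2(\mathbf x)).$$
*The statement is false if $r_*$ is replaced by any larger number.*

For Laplace noise, $r_*=1/\sqrt2$ when $p=1$, and $r_*=\sqrt3/2$ when $p=2$.

*Remark 2.1.* Condition (a) of Theorem 2.1 is equivalent to $\sum\rho(2^j)<\infty$, so it settles the question raised in [13]. It requires no bound on pair densities, no derivatives of $\phi_h$ or $\phi_K$, and no link between $\rho$ and $b_n$. The condition $nb_n^{(2\beta+1)p}\to\infty$ of [13] is relaxed to $nb_n^p\to\infty$.

By (b), when $f$ is bounded and $b_n=O(n^{-\gamma})$ for some $\gamma>0$, $\rho$-mixing at *any* rate suffices. If $\beta>1/2$, the proof also gives (b) without (B1), with $\beta-1/2$ in place of $\beta$, because $|Z_0^*|\le Cb^{-p}$.

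*Remark 2.2.* The proof verifies (2.1) for every ergodic signal. For a strongly mixing signal, the covariance inequality for bounded variables gives
$$ER_n^2\le Cb^{(2\beta-1)p}\Big(1+\sum_{k\le n}\alpha(k)\Big).$$
So $\beta>1/2$ and $\sum\alpha(k)<\infty$ suffice, and the strongly mixing half of [13, Theorem 2.1] follows as well.

*Remark 2.3.* Two cases are not decided here. One is equality in condition (b). The other is the exact threshold when $\lim\rho(k)>0$ and (B2) is dropped. For $b_n=n^{-\gamma}$ with $\gamma<1/((2\beta+1)p)$, our results place that threshold between $\sin(\pi\beta p\gamma)$ and $\sin(\pi\beta p\gamma/(1-p\gamma))$.

*Proof of Theorem 2.1.* We first verify (2.1). The functions $b^\beta\phi_K(t)/\phi_h(t/b)$ are dominated by $C(1+|t|)^\beta|\phi_K(t)|$. They converge to $t^\beta\phi_K(t)/B$ for $t>0$, and to the complex conjugate at $-t$. By Plancherel's theorem, $b^{\beta+1}w(b\,\cdot)$ converges in $L_2$ to a function of squared norm $D$. It is also uniformly bounded. Hence
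$$\|w\|_2^2\sim Db^{-2\beta-1},\qquad\|w\|_\infty\le Cb^{-\beta-1},$$
and the probability densities $q=w^2/\|w\|_2^2$ concentrate at $0$. Therefore
$$s_n^2=\|w\|_2^{2p}(q^{\otimes p}*g)(\mathbf x)\sim\sigma^2(\mathbf x)\,b^{-(2\beta+1)p}.$$
The first part of (2.1) now follows from $nb^p\to\infty$.

Put $\omega(\eta)=\sup_uP[|\varepsilon_1-u|\le\eta]$, which tends to $0$ with $\eta$. Split $Ew(u-\varepsilon_1)$ according to whether $|u-\varepsilon_1|\le\eta$, and apply the Cauchy–Schwarz inequality to each part:
$$K_b^2(u)\le2\omega(\eta)Ew^2(u-\varepsilon_1)+2E[w^2(u-\varepsilon_1);\,|u-\varepsilon_1|>\eta].$$
Thus
$$EZ_0'^2\le2\omega(\eta)s_n^2+2\|g\|_\infty\|w\|_2^{2p}\int_{|u|>\eta}q,$$
which gives the second part of (2.1).

Next,
$$E[Z_j^2\mid X]=\|w\|_2^{2p}\,(q*h)^{\otimes p}(\mathbf x-\mathbf X_j).\tag{2.3}$$
Since $q*h\to h$ in $L_1$ and $\mathbf X_0$ has a density, $(q*h)^{\otimes p}(\mathbf x-\mathbf X_0)\to h^{\otimes p}(\mathbf x-\mathbf X_0)$ in probability. The means converge to $g(\mathbf x)$, the mean of the limit, so by Scheffé's lemma the convergence holds in mean. The signal is ergodic because $\rho(k)<1$ for some $k$ [3, Section 2.5]. Stationarity and the ergodic theorem give the third part of (2.1).

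It remains to show that $ER_n^2\to0$. For $k\ge p$, the sequence $\{Z_j^*\}$ has coefficient at most $\rho(k-p+1)$ at lag $k$. By Lemma 2.2(b),
$$ER_n^2\le C\,\frac{EZ_0^{*2}}{s_n^2}\exp\{(2/\pi+\eta)L_n[\rho]\}.\tag{2.4}$$
In case (a), $L_n[\rho]$ is bounded and $EZ_0^{*2}\le EZ_0'^2=o(s_n^2)$. In case (b), $EZ_0^{*2}\le Cb^{-p}$, so the ratio in (2.4) is $O(b^{2\beta p})$ and it suffices to take $\eta$ small.

In case (c), put $m=\lceil b^{-p}\rceil$. By (B1) and (B2), $|EZ_0^*Z_j^*|$ is at most $Cm$ for $0\le j<p$ and at most $C$ for $j\ge p$. So any sum of at most $m$ consecutive $Z_j^*$ has second moment at most $Cm^2$. The sums over consecutive blocks of length $m$ form a stationary sequence whose coefficient at lag $2$ is at most $\rho(m+2-p)\le r$ for large $n$. Applying Lemma 2.2(a) to the at most $nb^p$ complete blocks gives
$$\operatorname{var}\sum_jZ_j^*\le Cm^2(nb^p)^{1+\kappa(r)}.$$
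That is,
$$ER_n^2\le C\,\frac{(nb^p)^{\kappa(r)}}{b^ps_n^2}.\tag{2.5}$$
The right side is $O(\delta_n)$. Lemma 2.1 completes the proof. ∎

*Proof of Theorem 2.2.* For signals in $\mathscr C$ we have $b^ps_n^2\asymp b^{-2\beta p}$. For (a), apply Lemma 2.3(I) along a subsequence on which $\delta_n\ge c$. For (b), apply Lemma 2.3(II) with $H_n=b^{-2\beta p}$ along a subsequence realizing the upper limit. In both cases $P[|R_n|\ge c]\ge c$ infinitely often. The signal is ergodic, so (2.1) holds, and Lemma 2.1 shows that (1.1) fails. ∎

*Proof of Theorem 2.3.* Write $\kappa=\kappa(r)$ and $V=\operatorname{var}(T_n\mid X)$. Given $X$, the $Z_j$ are $(p-1)$-dependent, and $E[T_n\mid X]=R_n$. By (2.3) and the boundedness of $h$, $E[Z_j^2\mid X]\le Cs_n^2$.

It follows that $V$ is a sum of $p$ averages of uniformly bounded functions of at most $2p-1$ consecutive $X_i$. Lemma 2.2(a) gives $\operatorname{var}V\le Cn^{\kappa-1}$. Note that $n^{\kappa-1}=o(\min(1,\delta_n))$, since $nb^{(2\beta+1)p}\to\infty$.

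Let $Z_0''$ be $Z_0$ with its first factor replaced by $K_b(x_1-X_1)$. For $1\le l<p$, integrating out $\varepsilon_1$ and $\varepsilon_{l+p}$ gives
$$\operatorname{cov}(Z_0,Z_l\mid X)=\operatorname{cov}(Z_0'',Z_l'\mid X).$$
By (B1), each of $Z_0',Z_0'',Z_0^*$ has second moment at most $Cb^{-1}\|w\|_2^{2p-2}\le Cb^{2\beta}s_n^2$. Hence $|EV-1|\le Cb^{2\beta}$, and
$$|EV-1|+E(V-1)^2\le Ce_n',\qquad e_n':=e_n+n^{\kappa-1}.\tag{2.6}$$

If centered $m$-dependent variables $\zeta_j$ have a sum of unit variance, the Kolmogorov distance of that sum from $\Phi$ is at most $C_m\sum E|\zeta_j|^3$ (Chen and Shao [4, Theorem 2.6]). We apply this given $X$, on the event $V\ge1/2$. The error is at most $C\|w\|_\infty^p/(\sqrt Ns_n)\le Ce_n$. With $\tilde V=\max(V,1/2)$, (2.6) then gives
$$\sup_t\big|P[T_n\le t]-E\Phi\big((t-R_n)/\tilde V^{1/2}\big)\big|\le Ce_n',\tag{2.7}$$
and also $|E\tilde V-1|+E(\tilde V-1)^2\le Ce_n'$.

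The function $(y,v)\mapsto\Phi((t-y)/\sqrt v)$ has first and second derivatives bounded uniformly in $t$, $y$ and $v\ge1/2$. Expand it about $(0,1)$ and use $ER_n=0$ and (2.5). This proves (a).

For (b), take the signal of Lemma 2.3(I) and put
$$J(y,v)=\Phi((1-y)/\sqrt v)-\Phi((-1-y)/\sqrt v).$$
This function is even in $y$, is strictly decreasing in $|y|$, and has $\partial_y^2J(0,v)<0$. So $J(y,v)\le J(0,v)-c\min(y^2,1)$ for $1/2\le v\le2$. By (2.6), (2.7) and the same expansion applied to $J(0,\tilde V)$,
$$P[-1<T_n\le1]\le J(0,1)-cE\min(R_n^2,1)+Ce_n'.$$
Lemma 2.3 gives $E\min(R_n^2,1)\ge c\min(\delta_n,1)$ infinitely often, while $e_n'=o(\min(\delta_n,1))$. ∎

*Proof of Corollary 2.1.* The bias is $O(b^2)$ and is therefore negligible. Since $\kappa(r_*)=2\beta p/(2\beta p+4)$ and $nb^p=o(b^{-2\beta p-4})$, condition (2.2) holds with $r=r_*$. If $r_*<r<1$, then (2.2) fails for $b_n=n^{-\gamma}$ with $\gamma$ slightly above $1/((2\beta+1)p+4)$, and Theorem 2.2(a) applies. ∎

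## III. ASYMPTOTIC NORMALITY UNDER EXPONENTIAL DECAY OF $\phi_h$

The following assumption is implied by Assumption 3.1 of [13].

*Assumption 3.1.* (i) $\phi_h$ has no zeros, and $-\log|\phi_h(t)|\sim at^\beta$ as $t\to\infty$, for some $a,\beta>0$.

(ii) $\phi_h(t)/|\phi_h(t)|$ converges as $t\to\infty$.

(iii) $\phi_K$ vanishes outside $[-d,d]$ and is positive on $(d_0,d)$ for some $0<d_0<d$.

Here $g$ is automatically bounded and continuous. Put $\psi(s)=\phi_K(bs)/\phi_h(s)$ and
$$A_n=\sum_{m=-\infty}^\infty\Big(\int_m^{m+1}|\psi(s)|\,ds\Big)^2 .$$

**LEMMA 3.1.** *Let Assumption 3.1 hold and let $g(\mathbf x)>0$. Then*
$$s_n^2\asymp A_n^p,\qquad\log A_n\sim2a(d/b)^\beta,\qquad\sup_uEw^2(u-\varepsilon_1)\le CA_n,\qquad\|w\|_\infty^2\le CA_n/b .$$

In particular $s_n^2\sim\operatorname{var}Z_0$, so (1.1) is the conclusion of [13, Theorem 3.1].

**THEOREM 3.1.** *Let Assumption 3.1 hold, let $g(\mathbf x)>0$, and let $\rho(k)<1$ for some $k$. Each of the following implies (1.1) and $\operatorname{var}T_n\to1$.*

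(a) $\limsup b_n^\beta L_n[\rho]<\pi apd^\beta$.

(b) *(B1) and (B2) hold, $\rho(k)\le r<1$ for some $k$, and $(nb_n^p)^{\kappa(r)}=o(b_n^pA_n^p)$.*

*Conversely, (1.1) fails for some signal in $\mathscr C$ with $\rho(k)\le r(k)$, $k>2p$, in each of the following cases.*

(c) *$1>r(k)\downarrow0$ and $\limsup b_n^\beta L_n[r]>\pi apd^\beta$.*

(d) *$r(k)\equiv r\in(0,1)$ and $(nb_n^p)^{\kappa(r)}\ne o(b_n^pA_n^p)$.*

*Remark 3.1.* Take the standard bandwidth $b_n=d(2ap/(\vartheta\log n))^{1/\beta}$, $0<\vartheta<1$. By (a), (1.1) holds as soon as $\rho(k)<\sin(\pi\vartheta/2)$ for one $k$, without (B1) or (B2). By (d), no larger constant will do. For this bandwidth, the $\rho$-mixing case of [13] requires $\sum\rho(k)<\infty$.

*Proof of Theorem 3.1.* By Lemma 3.1,
$$\|w\|_\infty^{2p}\le Cb^{-p}s_n^2,\qquad EZ_0'^2\le Cb^{-2}A_n^{p-1}=o(s_n^2).$$
The variables $E[Z_j^2\mid X]/s_n^2$ are uniformly bounded functions of $\mathbf X_j$ with mean one. By Lemma 2.2(a), the variance of their average tends to zero. So (2.1) holds.

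The derivations of (2.4) and (2.5) did not use the form of $\phi_h$. Part (a) follows from (2.4), because $EZ_0^{*2}\le Cb^{-2p}$ and $\log s_n^2\sim2ap(d/b)^\beta$. Part (b) follows from (2.5). For (c), use Lemma 2.3(II) with $H_n=b^pA_n^p$, and for (d) use Lemma 2.3(I). In both cases $R_n$ does not tend to zero in probability, and Lemma 2.1 applies. ∎

## APPENDIX

### Proof of Lemma 2.1

The variables $D_j=Z_j-Z_j'$ are martingale differences for the filtration $\sigma(X;\ \varepsilon_i,\ i\le j+p)$. Given $X$, the variables $Z_j'-Z_j^*$ are centered and $(p-1)$-dependent, so
$$E\Big(\sum_j(Z_j'-Z_j^*)\Big)^2\le2pN\,EZ_0'^2=o(Ns_n^2).$$
Hence $T_n=M_n+R_n+o_{L_2}(1)$, where $M_n=\sum_jD_j/(\sqrt Ns_n)$.

The conditional variance of $\sum_jZ_j^2/(Ns_n^2)$ given $X$ has mean at most $2p\|w\|_\infty^{2p}/(Ns_n^2)\to0$. So by (2.1), $\sum_jZ_j^2/(Ns_n^2)\to1$ in probability. Since $EZ_0'^2=o(s_n^2)$, the same holds with $D_j$ in place of $Z_j$. Also $|D_j|\le2\|w\|_\infty^p=o(\sqrt Ns_n)$.

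A martingale difference array whose terms are bounded by constants tending to $0$, and whose sum of squares tends to $1$ in probability, is asymptotically standard normal (McLeish [15]). These hypotheses remain true after conditioning on any events $G_n\in\sigma(X)$ with $\inf P[G_n]>0$. It follows that
$$E[e^{itM_n}\mid X]\to e^{-t^2/2}\quad\text{in probability}.$$
Indeed, otherwise the real or imaginary part of the difference would stay away from zero, with a fixed sign, on such events along a subsequence.

Therefore $Ee^{itT_n}=e^{-t^2/2}Ee^{itR_n}+o(1)$, which proves the equivalence. The last assertion follows from $EM_n^2\to1$. ∎

### Proof of Lemma 2.2

Only correlations between linear combinations of the $\xi_j$ will be used. Center the sequence. Let $c_j$ be its covariances, $\mu$ its spectral measure on the unit circle, and $\tau$ the shift. For $0\le y<1$ put
$$P(y)=1+2\sum_{j\ge1}c_jy^j,\qquad U_y^+=\sum_{j\ge0}y^j\xi_{j+1},\qquad U_y^-=\sum_{j\ge0}y^j\xi_{-j}.$$
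Thus $P$ is the Poisson integral of $\mu$. Summing geometric series gives
$$\langle U_y^\pm,U_{y'}^\pm\rangle=\frac{P(y)+P(y')}{2(1-yy')},\qquad\langle U_y^+,U_{y'}^-\rangle=\frac{P(y)-P(y')}{2(y-y')}.\tag{A.1}$$

Let $y_k=(k-1)/(k+1)$ and $|z|=1$. Since $|1-y_kz|\le2/k+|1-z|$, we have
$$|1-z^k|\,|1-y_kz|\le4|1-z|\le8|1-yz|.$$
Also $\|U_y^+\|^2=\int|1-yz|^{-2}d\mu$. Hence
$$\operatorname{var}\sum_{j=1}^n\xi_j\le16\|U^+_{y_n}\|^2\le16nP(y_n),\qquad\|\tau^kU_y^+-U_y^+\|\le8\|U_{y_k}^+\|.\tag{A.2}$$

**(a)** Splitting the sum by residues modulo $k$, we may take $k=1$. We may also take $r>0$. For polynomials $F,G$,
$$\Big|\int zFG\,d\mu\Big|\le\frac r2\int(|F|^2+|G|^2)\,d\mu .$$
This inequality is preserved by rotating and averaging $\mu$. After convolution with a Poisson kernel we may thus assume that $\mu$ has a positive continuous density $S$ with respect to normalized Lebesgue measure.

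We now follow [8]. Every $W$ in the Hardy space $H^1$ factors as $FG$ with $F,G\in H^2$ and $|F|^2=|G|^2=|W|$. Therefore $|\int zWS|\le r\int|W|S$. By the Hahn–Banach theorem there is a function $\zeta$ with $|\zeta|\le r$ such that $\Psi=(1-\zeta)S$ annihilates $zH^1$. Hence $\Psi\in H^\infty$. On the circle,
$$|\arg\Psi|\le\arcsin r,\qquad(1-r)S\le\operatorname{Re}\Psi,\qquad|\Psi|\le(1+r)S.$$
So $\Psi^{1/\kappa(r)}$ maps the disk into the right half-plane. By the Schwarz lemma,
$$|\Psi(y_n)|\le|\Psi(0)|\Big(\frac{1+y_n}{1-y_n}\Big)^{\kappa(r)}\le(1+r)\,n^{\kappa(r)}.$$
Since $(1-r)P(y_n)\le\operatorname{Re}\Psi(y_n)$, part (a) follows from (A.2).

**(b)** If $\lim r(k)=1$ the claim is trivial, and if $0<\lim r(k)<1$ it follows from (a). So let $r(k)\to0$. Adding independent white noise and renormalizing does not increase the linear correlation coefficients, and at most halves the variance of the sum. We may therefore assume $P\ge1/2$.

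For $u\ge0$ put $y=\tanh(u/2)$ and
$$\ell(u)=\log P(y),\qquad\nu(u)=\|U_y^\pm\|=\cosh(u/2)\,e^{\ell(u)/2},\qquad e_u^\pm=U_y^\pm/\nu(u).$$
Then (A.1) becomes
$$\langle e_u^\pm,e_v^\pm\rangle=\frac{\cosh\frac12(\ell(u)-\ell(v))}{\cosh\frac12(u-v)},\qquad\langle e_u^+,e_v^-\rangle=\frac{\sinh\frac12(\ell(u)-\ell(v))}{\sinh\frac12(u-v)}.\tag{A.3}$$
In particular $\ell'(u)=\langle e_u^+,e_u^-\rangle$, so $|\ell'|\le1$. By (A.2),
$$\|\tau^ke_v^+-e_v^+\|\le8\nu(\log k)/\nu(v),\qquad|\ell'(v)|\le r(k)+8\nu(\log k)/\nu(v).$$

We have $\nu(\log k)\le k$ and $\nu(v)\ge e^{v/2}/\sqrt8$. Fixing $k$ with $r(k)\le1/4$ shows that $|\ell'|\le1/2$ on some interval $[u_0,\infty)$. Consequently
$$\nu(\log k)/\nu(v)\le2(ke^{-v})^{1/4}\qquad\text{for }u_0\le\log k\le v.$$
Fix $\eta\in(0,1)$ and put $k(u)=\lceil e^{(1-\eta)u}\rceil$ and $\bar r(u)=r(k(u))+e^{-\eta u/5}$. For large $u$ and all $v\ge u$ we obtain
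$$\|\tau^{k(u)}e_v^+-e_v^+\|\le20e^{-\eta u/4},\qquad|\ell'(v)|\le\bar r(u).\tag{A.4}$$
All thresholds and constants, here and below, depend only on $r(\cdot)$ and $\eta$.

Fix a large $M$ and put $F^\pm=\int_0^Me^\pm_{u+v}\,dv$. As $u\to\infty$, (A.3) and (A.4) give $\|F^\pm\|^2\le2\pi M+o(1)$, and hence
$$\langle F^+,F^-\rangle\le r(k(u))\|F^+\|\,\|F^-\|+20M^2e^{-\eta u/4}\le(2\pi M+o(1))\,\bar r(u).$$
They also give
$$\langle F^+,F^-\rangle=\int_0^M\!\!\int_0^M\frac{\ell(u+v)-\ell(u+v')}{2\sinh\frac12(v-v')}\,dv\,dv'+O(\bar r(u)^3).$$
Integrate over $u$ from a fixed large value to $\log n$. Since $|\ell'|\le1$, the double integral contributes $m_M\,\ell(\log n)+O(1)$, where
$$m_M=\int_0^M\!\!\int_0^M\frac{v-v'}{2\sinh\frac12(v-v')}\,dv\,dv'\sim\pi^2M\qquad(M\to\infty).$$
For $M$ large enough we conclude that
$$\ell(\log n)\le C+\Big(\frac2\pi+\eta\Big)\int_0^{\log n}\bar r(u)\,du\le C+\frac{2/\pi+\eta}{1-\eta}\sum_{k\le n}\frac{r(k)}k .$$
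Since $P(y_n)=e^{\ell(\log n)}$ and $\eta$ is arbitrary, (A.2) proves (b). ∎

### Proof of Lemma 2.3

We build spectral densities with a prescribed angle between past and future, and let the corresponding Gaussian sequences modulate the law of the signal near $\mathbf x$. Put $\kappa=\kappa(r(1))<1$.

*Step 1: spectral densities.* For $m\ge2$ let
$$q_m(z)=\frac1m\Big(1+2\sum_{j=1}^{m-1}(1-j/m)z^j\Big).$$
Then $q_m(1)=1$, and for $0<t\le\pi$,
$$\operatorname{Re}q_m(e^{it})=\frac{\sin^2(mt/2)}{m^2\sin^2(t/2)}\ge0,\qquad\operatorname{Im}q_m(e^{it})=\frac{m\sin t-\sin mt}{2m^2\sin^2(t/2)}\ge0 .$$
Two summations by parts give
$$\sum_{m\ge2}\frac m{m^2-1}\operatorname{Im}q_m(e^{it})=\sum_{j\ge1}\frac{\sin jt}j=\frac{\pi-t}2 .$$
For $l\ge1$ put $Q_l=\sum_{2^l\le m<2^{l+1}}\frac m{m^2-1}\,q_m$. This polynomial has nonnegative coefficients and degree less than $2^{l+1}$, and $\log2\le Q_l(1)\le\log2+C2^{-l}$. At $z=e^{it}$, $|t|\le\pi$,
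$$\sum_l|\operatorname{Im}Q_l|\le\frac\pi2,\qquad0\le\operatorname{Re}Q_l\le\frac C{(2^lt)^2},\qquad|Q_l|\le\frac C{2^l|t|}.\tag{A.5}$$

Fix a large $n\in\mathscr N$ and put $\lambda=b_n^p$. In case (I) let $E_l=\exp(\kappa Q_l/2)$. In case (II) let $E_l=1+\pi^{-1}\arcsin r(2^{l+3})\,Q_l$. Define
$$S(t)=\prod_{1/\lambda\le2^l\le n}|E_l(e^{it})|^2,\qquad H=S(0).$$
We claim that
$$1\le S\le H,\qquad\int_{-\pi}^\pi(S-1)\le C\lambda,\qquad S(t)\ge cH\ \text{ for }|t|\le1/n,\qquad H\ge cH_n.\tag{A.6}$$

The first property is clear. For the second, note that $\log|E_l|^2$ is at most $\kappa Q_l(1)$ and at most $C(2^lt)^{-2}$. So $S-1\le C(\lambda/t)^2$ for $|t|\ge\lambda$, and $S\le C(\lambda/|t|)^\kappa$ for $|t|<\lambda$. The third follows from $|Q_l(e^{it})-Q_l(1)|\le C2^l|t|$.

For the fourth, in case (I) we have $H\ge c(n\lambda)^\kappa$. In case (II), since $r(k)\downarrow0$,
$$\log H\ge\Big(\frac2\pi-o(1)\Big)\sum_{16/\lambda<k\le n}\frac{\arcsin r(k)}k\ge\Big(\frac2\pi-o(1)\Big)\big(L_n[r]-o(\log(1/b_n))\big)\ge\log H_n .$$

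Next we show that for $k>2p$, $m\ge k-2p$ and all polynomials $F,G$,
$$\Big|\int z^mFG\,S\Big|\le r(k)\int|FG|\,S,\tag{A.7}$$
the integrals being over the circle $z=e^{it}$.

Write $S=|A|^2|\Psi|$, where $A$ is a product of some of the $E_l$ and $\Psi$ is the product of the squares of the others. In case (I) take $A=1$. In case (II) let $A$ contain the factors with $2^{l+3}<k$. If there are any, then $k>8/\lambda>4p$ and $\deg A<k/2<k-2p$.

In both cases (A.5) gives $|\arg\Psi|\le\alpha:=\arcsin r(k)$; in case (II) we use $\operatorname{Re}E_l\ge1$. Hence
$$\big|S-\cos\alpha\,|A|^2\Psi\big|\le S\sin\alpha .$$
The function $z^m|A|^2\Psi FG$ extends analytically to the disk and vanishes at $0$, so its integral is zero. This proves (A.7).

*Step 2: the signal.* Since $K$ is not constant on $(0,\infty)$, there is a bounded function $\bar\chi$, with compact support in $(0,\infty)$, such that $\int\bar\chi=0$ and $\int K\bar\chi>0$. Put $\chi=\bar\chi^{\otimes p}$. Choose large $n_1<n_2<\cdots$ in $\mathscr N$, so sparse that the functions $\chi_i(\mathbf y)=\chi((\mathbf x-\mathbf y)/b_{n_i})$ have disjoint supports. Let $\lambda_i,S_i$ be the objects of Step 1 for $n=n_i$.

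Let $\varphi$ be the standard normal density on $R^p$. After multiplying $\bar\chi$ by a small constant, we have for all $i$
$$|\chi_i|\le\varphi/2,\qquad2\int\chi_i^2/\varphi\le\lambda_i .$$

Let $\theta^{(1)},\theta^{(2)},\dots$ be independent centered stationary Gaussian sequences, where $\theta^{(i)}$ has spectral density $(S_i-1)/\lambda_i$ with respect to $dt/2\pi$. Their variances are bounded, by (A.6). Given $\theta=(\theta^{(i)})_i$, let $\mathbf V_j\in R^p$ be independent with densities
$$\pi_j(\mathbf y)=\varphi(\mathbf y)+\sum_i\chi_i(\mathbf y)\sin\theta_j^{(i)} .$$
Since $\int\bar\chi=0$, every proper subvector of $\mathbf V_j$ is standard normal given $\theta$.

Independently of all this, take i.i.d. fair bits $\omega_j$ and i.i.d. standard normal variables $V_j'$. Call $j$ a *marker* if $\omega_j=1$ and $\omega_{j+1}=\dots=\omega_{j+p-1}=0$. This has probability $2^{-p}$, and markers are at least $p$ apart. Put $\mathbf X_j=\mathbf V_j$ at each marker $j$, and $X_m=V_m'$ at all sites not so covered. The process $X$ is stationary.

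Given $(\theta,\omega)$, the vector $\mathbf X_j$ has density $\pi_j$ if $j$ is a marker and $\varphi$ otherwise. As $E\sin\theta_j^{(i)}=0$, we get $f=\varphi$. The conditional density of $(\mathbf X_0,\mathbf X_j)$, $j\ge p$, is at most $\frac94\varphi\otimes\varphi$. Thus $X\in\mathscr C$.

*Step 3: the maximal correlation.* Each $X_m$ is a function of the variables $O_j=(\mathbf V_j,\omega_j,V_j')$ with $|j-m|\le p$. Let $F$ be a bounded function of finitely many $O_j$ with $j\le0$, and $G$ a bounded function of finitely many $O_j$ with $j\ge k-2p$. It suffices to prove
$$|\operatorname{cov}(F,G)|\le r(k)\,(\operatorname{var}F\operatorname{var}G)^{1/2}.\tag{A.8}$$
We may keep only finitely many indices $i$, because the finite-dimensional laws of $\{O_j\}$ converge in total variation as more are included. Then $\bar F=E[F\mid\theta]$ and $\bar G=E[G\mid\theta]$ are trigonometric polynomials in finitely many Gaussian variables, and $\operatorname{cov}(F,G)=\operatorname{cov}(\bar F,\bar G)$.

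Given $\theta$, the scores $\cos\theta_j^{(i)}\,\chi_i(\mathbf V_j)/\pi_j(\mathbf V_j)$ are centered and have second moments at most $\lambda_i$. They are orthogonal, by independence for different $j$ and by disjointness of supports for different $i$. The conditional covariance of $F$ with such a score is $\partial\bar F/\partial\theta_j^{(i)}$. Bessel's inequality, as in the Cramér–Rao bound, gives
$$\operatorname{var}F\ge\operatorname{var}\bar F+\sum_i\lambda_i^{-1}E|\nabla_i\bar F|^2,\tag{A.9}$$
where $\nabla_i$ is the gradient in $\theta^{(i)}$. The same holds for $G$.

Let $\Sigma_i$ be the covariance matrix of $\theta^{(i)}$, and let $\theta'$ be an independent copy of $\theta$. For $0\le t\le1$ put
$$a_{i,t}=E\big[\nabla_i\bar F(\sqrt t\,\theta+\sqrt{1-t}\,\theta')\mid\theta\big],$$
and define $a'_{i,t}$ in the same way from $\bar G$. The Gaussian covariance identity (see [9]) states that
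$$\operatorname{cov}(\bar F,\bar G)=\int_0^1\sum_iE\langle a_{i,t},\Sigma_ia'_{i,t}\rangle\,dt,$$
and likewise for the two variances.

The vectors $a_{i,t}$ and $a'_{i,t}$ are supported on $j\le0$ and $j\ge k-2p$, respectively. So $\Sigma_i$ may be replaced in the last display by $\tilde\Sigma_i=\Sigma_i+\lambda_i^{-1}\mathrm{Id}$, which has spectral density $S_i/\lambda_i$. By (A.7),
$$|\langle a_{i,t},\tilde\Sigma_ia'_{i,t}\rangle|\le r(k)\,\langle a_{i,t},\tilde\Sigma_ia_{i,t}\rangle^{1/2}\langle a'_{i,t},\tilde\Sigma_ia'_{i,t}\rangle^{1/2}.$$
By Jensen's inequality and (A.9),
$$\int_0^1\sum_iE\langle a_{i,t},\tilde\Sigma_ia_{i,t}\rangle\,dt\le\operatorname{var}F,$$
and similarly for $G$. The Cauchy–Schwarz inequality yields (A.8).

*Step 4: the fluctuations.* Take $n=n_i$ with $i$ large, and let $\lambda,H$ be as in Step 1. For each $m$ put $U_m=\sum_{j=0}^{N-1}\sin\theta_j^{(m)}$. By Step 2,
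$$E[f_n^*(\mathbf x)\mid\theta]-Ef_n^*(\mathbf x)=\frac1{2^pN}\sum_m\gamma_mU_m,\qquad\gamma_m=\int K_b^{\otimes p}(\mathbf x-\mathbf y)\chi_m(\mathbf y)\,d\mathbf y.\tag{A.10}$$
The series converges absolutely, its terms are independent and symmetric, and $\gamma_i=(\int K\bar\chi)^p$ is a positive constant.

Let $\Theta=\sum_{j=0}^{N-1}\theta_j^{(i)}$. By the third property in (A.6) and $H\to\infty$, we have $\operatorname{var}\Theta\ge cnH/\lambda$. Gaussian integration by parts gives
$$\operatorname{cov}(U_i,\Theta)=E[\cos\theta_0^{(i)}]\operatorname{var}\Theta\ge c\operatorname{var}\Theta .$$
Hence $EU_i^2\ge cnH/\lambda$.

On the other hand, $\|\Sigma_i\|\le H/\lambda$. So $U_i$ is a function of a standard Gaussian vector with Lipschitz constant at most $(nH/\lambda)^{1/2}$, and Gaussian concentration gives $EU_i^4\le C(nH/\lambda)^2$. By the Paley–Zygmund inequality, $|U_i|\ge c(nH/\lambda)^{1/2}$ with probability at least $c$. Adding the other terms of (A.10), which are independent and symmetric, at most halves this probability. Thus (A.10) has modulus at least $c(H/(n\lambda))^{1/2}$ with probability at least $c$.

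Finally, given $\theta$ the $Z_j^*$ are $3p$-dependent, and $EZ_0^{*2}\le C/\lambda$. Therefore
$$E\operatorname{var}(f_n^*(\mathbf x)\mid\theta)\le\frac C{n\lambda}=o\Big(\frac H{n\lambda}\Big).$$
Chebyshev's inequality and $H\ge cH_n$ complete the proof. ∎

### Proof of Lemma 3.1

Let $m_0=\lceil d_0/b\rceil$, $I=\int|\psi|$ and $I_0=\int_{|s|\le m_0}|\psi|$. By Assumption 3.1(i) and (iii),
$$\log I\sim a(d/b)^\beta,\qquad I_0\le Cb^2I .$$
Moreover $A_n\le I^2\le CA_n/b$. This gives the assertions on $\log A_n$ and $\|w\|_\infty$. Next,
$$Ew^2(u-\varepsilon_1)\le\frac1{4\pi^2}\iint|\psi(s)\psi(s')\phi_h(s-s')|\,ds\,ds'\le CA_n$$
by Young's inequality for sequences, since $\sum_m\sup_{|s-m|\le1}|\phi_h(s)|<\infty$. Hence $s_n^2\le CA_n^p$.

For the lower bound we use a positivity argument of Wiener's type. For some $\eta\le1$ we have $g(\mathbf y)\ge c\prod_l\Lambda(x_l-y_l)$, where $\Lambda(u)=(1-|u|/\eta)_+$. The transform $\phi_\Lambda$ is nonnegative, is bounded below on $[-1,1]$, and is $O(s^{-2})$. Now $s_n^2\ge c(\int w^2\Lambda)^p$, and
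$$4\pi^2\int w^2\Lambda=\iint\phi_\Lambda(s-s')\operatorname{Re}\{\psi(s)\overline{\psi(s')}\}\,ds\,ds'.$$

If $s,s'$ have the same sign and both exceed $m_0$ in modulus, then for large $n$ the real part is at least $\frac12|\psi(s)\psi(s')|$, by Assumption 3.1(ii) and (iii). This region contributes at least $c(A_n-I_0^2)$. The region where they have opposite signs and both exceed $m_0$ in modulus contributes $O(b^2I^2)$. The rest contributes $O(II_0)$. All error terms are $O(bA_n)$, so $s_n^2\ge cA_n^p$. ∎
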